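# On the Size and Learnability of Sets Correlated with AC⁰[q]

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a prime $q$. We construct one polynomial-time martingale that wins as much, up to a factor $2^{o(N)}$ after $N$ bets, as any forecaster given by a mixture of nonuniform $AC^0[q]$ circuits. Hence, for $0\le\rho\le 1/2$, the languages that differ from an $AC^0[q]$ language on a set of upper density at most $\rho$ have polynomial-time dimension exactly $H(\rho)$, the binary entropy of $\rho$. The languages correlated with $AC^0[q]$ have polynomial-time measure zero.

The same method learns $AC^0[q]$ agnostically from random examples, under every distribution and without membership queries. For constant $\varepsilon$ it achieves error $\mathrm{opt}+\varepsilon$ in time $2^{n-n/\mathrm{polylog}\,n}$.

Both results come from a deterministic predictor that competes with all Boolean functions of degree $o(\sqrt{n/\log n})$ over $\mathbb F_q$, on any sufficiently long list of points given in advance.

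## 1 Introduction

Fortnow, Freivalds, Gasarch, Kummer, Kurtz, Smith and Stephan [FFG+98] used martingales to locate the point at which learnable sets stop being small. One of their findings is that finitely many anomalies do not make a one-shot learnable set large. They closed by asking for a corresponding study of PAC learning with a more restricted notion of measure.

Later work passed from learning algorithms to martingales. If $EXP\ne MA$, then PAC learnable subclasses of $P/poly$ have measure zero in $EXP$ [LSW00]. Efficient mistake-bounded learning gives polynomial-time dimension zero [Hit07], and PAC learning gives polynomial-space dimension zero [GLMV10]. On the other side, $P/poly$ does not have polynomial-time measure zero if strong pseudorandom generators exist [RSC95].

The goal of this work is to determine the size of a rich concept class when a constant fraction of the labels are anomalies, placed by an adversary. The class is $AC^0[q]$: circuits of constant depth and polynomial size with AND, OR, NOT and $\mathrm{MOD}_q$ gates, for a prime $q$.

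The difficulty is the hypothesis space. A gambler betting on strings of length $n$ has time $2^{O(n)}$, which is too little to list the circuits. Each circuit is close to a polynomial of polylogarithmic degree [Raz87, Smo87], so she might look for the nearest polynomial instead. For $q=2$ this means decoding a Reed–Muller code from errors in almost half of the positions. At these degrees efficient decoding is known for random errors [SSV17], but we know of no such method for adversarial ones.

We show that decoding is unnecessary, and obtain three results.

1. **Prediction** (Theorem 4.1). Suppose $\kappa=\varepsilon^2n/\Delta^2$ is at least a large constant times $\log n$. On any $M$ points of $\{0,1\}^n$ given in advance, a deterministic algorithm running in time $\mathrm{poly}(M,2^n)$ has regret at most $\varepsilon M+2^{n-\Omega(\kappa)}$ against all Boolean functions of degree $\Delta$.

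2. **Size** (Section 5). Anomalies of upper density $\rho\le1/2$ give $AC^0[q]$ polynomial-time dimension exactly $H(\rho)$. Thus the class stays small for every $\rho<1/2$. No complexity assumption is used.

3. **PAC learning** (Section 6). Under the same condition on $\kappa$, Boolean functions of degree $\Delta$ are learnable to error $\mathrm{opt}+\varepsilon$ in time $2^{n-\Omega(\kappa)}$, from random examples with an arbitrary distribution and arbitrary labels. The corresponding result for $AC^0[q]$ follows.

The closest learning results concern other models. Carmosino, Impagliazzo, Kabanets and Kolokolova learn $AC^0[q]$ in quasipolynomial time under the uniform distribution with membership queries [CIKK16]. With arbitrary labels they achieve error $\mathrm{polylog}(n)\cdot\mathrm{opt}$ [CIKK17]. Servedio and Tan [ST17] began the study of distribution-free learning faster than $2^n$, for labels that are exactly correct. Karchmer [Kar24] gave such savings with arbitrary labels for other circuit classes, using membership queries and restricted distributions. We know of no earlier agnostic learner for $AC^0[q]$ that saves a superpolynomial factor over $2^n$ without queries.

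Our method replaces the polynomials by a larger hypothesis space that is easy to search. We charge a set of examples a price proportional to the rank of the low-degree polynomials on it, minus its size. Sets defined by polynomials are cheap. The price is submodular, so the best hypothesis can be found in polynomial time. A vote over a few price levels is then stable enough to predict well.

The two rank inequalities that we use are known [Smo93, NW15]. Related ones underlie the compression algorithm of Kopparty and Srinivasan [KS18] for error-free truth tables. Prediction by a potential function goes back to Cover [Cov65]. Relaxing the hypothesis space is a familiar strategy in online learning [HKS12, RSS12], as is giving the points in advance [KK05]. What is new here is the submodular relaxation of low-degree polynomials, its stability, and the decomposition that adapts it to an arbitrary list of points.

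## 2 Technical Preliminaries

**Notation 2.1**

1. The prime $q$ is fixed, and constants may depend on it. Logarithms are to base 2.
2. $H(\rho)=\rho\log\frac1\rho+(1-\rho)\log\frac1{1-\rho}$, and $N_D=\sum_{i\le D}\binom ni$.
3. A language is identified with its characteristic sequence, with strings ordered by length and then lexicographically. $A{\upharpoonright}N$ denotes the first $N$ bits of $A$.
4. $\mathrm{dist}_N(A,B)$ is the fraction of the first $N$ positions at which $A$ and $B$ differ.

### 2.1 Measure and Dimension

**Definition 2.2** A *martingale* is a function $m$ from $\{0,1\}^*$ to the nonnegative rationals such that $m(\sigma)=(m(\sigma0)+m(\sigma1))/2$. It is a *p-martingale* if it is computable in time polynomial in $|\sigma|$. It *wins on* $A$ if $\limsup_N m(A{\upharpoonright}N)=\infty$. A class has *p-measure zero* if one p-martingale wins on all of its members [Lut92].

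Dimension records how fast the gambler can win.

**Definition 2.3** ([Lut03, AHLM07]) The *p-dimension* $\dim_p(X)$ is the infimum of the $\alpha\ge0$ for which some p-martingale $m$ satisfies
$$\limsup_{N}\ m(A{\upharpoonright}N)/2^{(1-\alpha)N}=\infty\quad\text{for all }A\in X .$$
The *strong p-dimension* $\mathrm{Dim}_p(X)$ is defined with $\liminf$ in place of $\limsup$.

### 2.2 Circuits and Polynomials

**Definition 2.4** $POLY(n,\Delta)$ is the set of functions $\{0,1\}^n\to\{0,1\}$ that agree on $\{0,1\}^n$ with a polynomial over $\mathbb F_q$ of degree at most $\Delta$. A *mixture* of Boolean functions is a convex combination of them, regarded as a function into the real interval $[0,1]$.

Circuit classes are nonuniform, and gates have unbounded fan-in. We use two published results.

**Fact 2.5** ([Raz87, Smo87], with the error reduction of [KS18]) Let $\Gamma$ be a circuit of constant depth $d$ and size $s\ge2$ with AND, OR, NOT and $\mathrm{MOD}_q$ gates. Let $0<\delta\le1/2$. For some $\Delta=O((\log s)^{d-1}\log(1/\delta))$ there is a mixture $\pi$ of members of $POLY(n,\Delta)$ with $|\pi(x)-\Gamma(x)|\le\delta$ for all $x$.

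This is the usual theorem on probabilistic polynomials. Raising a polynomial to the power $q-1$ makes it Boolean valued.

**Fact 2.6** ([GLS81]) Call a set function $F$ *submodular* if $F(T)+F(U)\ge F(T\cup U)+F(T\cap U)$ for all $T,U$. Given an evaluation oracle, a minimizing set of a rational submodular function can be found in deterministic polynomial time.

### 2.3 Learning Theory

**Definition 2.7** The *prediction game* on a list $x_1,\dots,x_M\in\{0,1\}^n$ is played as follows. The list may contain repetitions, and the player sees it in advance. In each round:

1. the adversary names an index $i$ not named before;
2. the player answers with a number $z_i\in[0,1]$;
3. the adversary reveals a rational *payoff* $y_i\in[-1,1]$.

The adversary may stop at any time. If $R$ is the set of indices named, then the *regret* against $g:\{0,1\}^n\to[0,1]$ is
$$\sum_{i\in R}y_i\,(g(x_i)-z_i).$$

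**Example 2.8** Suppose $x_i$ has label $b_i\in\{0,1\}$ and $y_i=2b_i-1$. Then $|z-b_i|=b_i-y_iz$ for all $z\in[0,1]$. So the regret is the player's total error minus that of $g$.

**Definition 2.9** ([KSS94]) For a distribution $\mathcal D$ on $\{0,1\}^n\times\{0,1\}$, let $\mathrm{err}(h)=\Pr_{(x,b)\sim\mathcal D}[h(x)\ne b]$. Let $\mathrm{opt}$ be the least error of a member of a given class $\mathcal C$.

We say that $\mathcal C$ is *agnostically learnable with accuracy $\varepsilon$ in time $t$* if some randomized algorithm does the following for every $\mathcal D$. Given independent samples from $\mathcal D$, it runs in time $t$ and outputs a program $h$. With probability at least $1-2^{-n}$ we have $\mathrm{err}(h)\le\mathrm{opt}+\varepsilon$. The program must run in time $t$, but it need not compute a member of $\mathcal C$.

## 3 Ranks of Sets of Examples

In this section we split an arbitrary list of points into pieces on which sets defined by low-degree polynomials have nearly the least possible rank.

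Fix $x_1,\dots,x_M\in\{0,1\}^n$.

**Definition 3.1** For $T\subseteq\{1,\dots,M\}$ and $D\ge0$, let $r_D(T)$ be the dimension of the space of functions $i\mapsto Q(x_i)$ on $T$, where $Q$ ranges over the polynomials over $\mathbb F_q$ of degree at most $D$.

Equivalently, $r_D(T)$ is the rank of the rows indexed by $T$ in the matrix of values of the multilinear monomials of degree at most $D$. So $r_D$ is monotone, submodular and computable in time $\mathrm{poly}(M,2^n)$. For nonempty $T$ we have $1\le r_D(T)\le N_D$.

The first lemma is the observation behind Smolensky's lower bound [Smo93].

**Lemma 3.2** *Let $g\in POLY(n,\Delta)$, let $P$ be a set of indices, and let $T=\{i\in P:g(x_i)=1\}$. Then*
$$r_D(T)+r_D(P\setminus T)\le r_{D+\Delta}(P).$$

**Proof:** The functions on $P$ that agree with a polynomial $Q$ on $T$ and a polynomial $Q'$ on $P\setminus T$, both of degree at most $D$, form a space whose dimension is the left side. Each of them is given on all of $P$ by $gQ+(1-g)Q'$, which has degree at most $D+\Delta$. ∎

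The second lemma is a form of the inequality of Nie and Wang [NW15].

**Lemma 3.3** *If $T$ indexes $t$ different points, then $r_D(T)\ge tN_D/2^n$.*

**Proof:** Let $B$ be the set of the $N_D$ points of Hamming weight at most $D$. Their rows of monomial values form a triangular matrix with ones on the diagonal, so they are independent.

The map $x\mapsto x\oplus a$ replaces some variables $v$ by $1-v$, and therefore preserves degree. Hence the rows of $B\oplus a$ are independent for every $a\in\{0,1\}^n$. For a random $a$, the expected number of our $t$ points in $B\oplus a$ is $tN_D/2^n$. ∎

**Definition 3.4** Fix integers $J,\Delta\ge1$. A nonempty set $P$ of indices is *balanced*, with degree $D$ and density $K$, if $K\ge J^2$ and

1. $K\,r_D(T)\ge|T|$ for all $T\subseteq P$;
2. $K\,r_{D+\Delta}(P)\le(1+1/J)\,|P|$.

**Lemma 3.5** *There are constants $c_0,C_0>0$ such that the following holds. Suppose $n\ge2$ and $\tau=n/(J\Delta)^2\ge C_0\log n$. Then in time $\mathrm{poly}(M,2^n)$ one can partition $\{1,\dots,M\}$ into balanced sets, each with its degree and density, and a remainder of at most $2^{n-c_0\tau}$ indices.*

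**Proof:** We first choose a range of degrees. Take $C_0$ large enough that $\tau\ge288\log(n+1)$, and let
$$j=\left\lfloor\frac{n}{72J\Delta^2}\right\rfloor,\qquad u=j\Delta,\qquad D_1=\lfloor n/2\rfloor-u,\qquad D_0=D_1-u .$$
Then $j\ge n/(144J\Delta^2)$, so $j/J\ge\tau/144$. Also $1\le u\le n/72$, so $D_0\ge n/2-3u\ge0$.

We use the standard estimates $\binom nD\ge2^{nH(D/n)}/(n+1)$ and $H(\frac12-t)\ge1-4t^2$. Since $36u^2/n\le j/(2J)$ and $\log(n+1)\le j/(2J)$, they give
$$\frac{2^n}{N_{D_0}}\le(n+1)\,2^{36u^2/n}\le2^{j/J}\le(1+1/J)^j.\tag{1}$$

Hoeffding's inequality gives $N_{D_1}\le2^ne^{-2u^2/n}$. Moreover $u^2/n\ge\tau/144^2$ and $J^2\le n$. So for a suitable $c_0$ and a large enough $C_0$,
$$J^2N_{D_1}\le2^{n-c_0\tau}.\tag{2}$$

Now let $S$ be any set of at least $J^2N_{D_1}$ indices. We find a balanced subset of $S$. Put
$$K_D=\max_{\emptyset\ne T\subseteq S}\frac{|T|}{r_D(T)} .$$
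Let $\mu$ be the largest number of times that one point occurs in $S$. The occurrences of that point have rank 1, so $K_{D_1}\ge\mu$. Every $T\subseteq S$ indexes at least $|T|/\mu$ different points, so $K_{D_0}\le\mu2^n/N_{D_0}$ by Lemma 3.3.

By (1), $K_{D_0}/K_{D_1}\le(1+1/J)^j$. Since $D_1=D_0+j\Delta$, there is some $D\in\{D_0,D_0+\Delta,\dots,D_1-\Delta\}$ with
$$K_D\le(1+1/J)\,K_{D+\Delta}.$$
Let $K=K_D$, and let $P$ attain the maximum defining $K_{D+\Delta}$. Condition 1 holds by the definition of $K_D$. Condition 2 holds because $K_{D+\Delta}\,r_{D+\Delta}(P)=|P|$. Finally $K\ge|S|/N_{D_1}\ge J^2$. So $P$ is balanced.

Start with all the indices and remove balanced sets until fewer than $J^2N_{D_1}$ indices are left. By (2), the remainder is small enough.

It remains to compute the maxima. Each $K_D$ is a fraction with numerator and denominator at most $M$. It is the least such fraction $\lambda$ for which $\lambda r_D(T)-|T|\ge0$ for all $T\subseteq S$, and Fact 2.6 tests this. Minimizing with $\lambda=K_D-1/(2M^2)$ yields a set attaining $K_D$, since different fractions of this kind differ by at least $1/M^2$. ∎

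## 6 replaced

*(The sections continue with Section 4.)*

## 4 Prediction with Small Regret

In this section we prove the theorem on which the later results rest.

**Theorem 4.1** *There are constants $c,C>0$ and a deterministic player for the prediction game with the following property. The player is given $n\ge2$, an integer $\Delta\ge1$ and a rational $\varepsilon\in(0,1]$ such that*
$$\kappa=\varepsilon^2n/\Delta^2\ \ge\ C\log n .$$
*On every list of $M$ points and against every adversary, its regret against every mixture of members of $POLY(n,\Delta)$ is at most*
$$\varepsilon M+2^{\,n-c\kappa}.$$
*It runs in time polynomial in $M$, $2^n$ and the lengths of the rational inputs. Its answers are multiples of $1/\lceil5/\varepsilon\rceil$.*

We describe the player informally first. On a balanced set $P$, she treats every subset $T$ as a hypothesis. Its score is the payoff collected so far by the members of $T$, minus the price $k\,r_D(T)-|T|$.

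For $k$ slightly above the density, no price is negative, while the hypotheses that come from polynomials cost very little. To answer for $i$, she tries $J$ consecutive values of $k$ and reports the fraction for which a best hypothesis contains $i$.

Following a best hypothesis is risky only when the decision about $i$ is close. The next lemma shows that this happens for at most two values of $k$. Its proof is an uncrossing argument of the kind used in parametric submodular minimization [Top78].

**Lemma 4.2** *Let $r$ be a monotone, submodular, integer-valued function on the subsets of $P$. Let $w:P\to\mathbb Q$, and let $i\in P$ have $w(i)=1$. For integers $k\ge0$ put $v_k(T)=\sum_{t\in T}w(t)-k\,r(T)$, and let*
$$In_k=\max_{T\ni i}v_k(T),\qquad Out_k=\max_{T\not\ni i}v_k(T).$$
*Then $|In_k-Out_k|<1$ for at most two values of $k$.*

**Proof:** Suppose the inequality holds for $k$ and for some $k'>k$. Let $T$ attain $In_{k'}$ and let $U$ attain $Out_k$.

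If $r(U\cup\{i\})=r(U)$, then $In_k\ge v_k(U\cup\{i\})=Out_k+1$, which is false. Since $i\in T$, monotonicity and submodularity now give
$$r(T)-r(T\cap U)\ \ge\ r(T\cup U)-r(U)\ \ge\ 1.\tag{3}$$

The set $T\cap U$ omits $i$, and $T\cup U$ contains $i$. Therefore
$$v_{k'}(T\cap U)\le Out_{k'}<v_{k'}(T)+1,\qquad v_k(T\cup U)\le In_k<v_k(U)+1 .$$
When we add these inequalities the weights cancel, leaving
$$k'\big(r(T)-r(T\cap U)\big)-k\big(r(T\cup U)-r(U)\big)<2 .$$
By (3), the left side is at least $k'-k$. Hence $k'=k+1$. ∎

**Proof of Theorem 4.1:** Let $J=\lceil5/\varepsilon\rceil$. Then $n/(J\Delta)^2\ge\kappa/36$, so Lemma 3.5 applies with $C=36C_0$. Put $c=c_0/36$.

BEGIN ALGORITHM

1. Partition the indices as in Lemma 3.5. Set $w(i):=1$ for every $i$.
2. When an index $i$ in the remainder is named, answer $z_i=0$.
3. When an index $i$ in a balanced set $P$ of degree $D$ and density $K$ is named, do the following.

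   (a) For $k=\lceil K\rceil,\dots,\lceil K\rceil+J-1$, compute $In_k$ and $Out_k$ for the set $P$, the function $r=r_D$ and the current weights $w$.

   (b) Let $z_{i,k}=1$ if $In_k\ge Out_k$, and let $z_{i,k}=0$ otherwise. Answer $z_i=\frac1J\sum_k z_{i,k}$.

   (c) On receiving $y_i$, set $w(i):=1+y_i$.

END OF ALGORITHM

Step 3(a) consists of submodular minimizations, and $J^2\le n$. So the time bound follows from Fact 2.6.

Regret is affine in $g$, so it is enough to consider $g\in POLY(n,\Delta)$. The remainder contributes at most $2^{n-c\kappa}$ to the regret. We show that each balanced set $P$ contributes at most $5|P|/J\le\varepsilon|P|$.

With $k$ ranging over the $J$ values in step 3(a), define the potential
$$\Psi=\frac1J\sum_k\ \max_{T\subseteq P}v_k(T).$$
Initially $v_k(T)=|T|-k\,r_D(T)$. This is at most 0 by condition 1 of Definition 3.4, and it equals 0 for $T=\emptyset$. So $\Psi$ starts at 0.

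*The potential grows hardly faster than the player's payoff.* In the round for $i\in P$, the $k$th maximum changes by
$$\max(In_k+y_i,\ Out_k)-\max(In_k,\ Out_k).$$
If $|In_k-Out_k|\ge1$, this change is exactly $y_iz_{i,k}$, because $|y_i|\le1$. In every case it is at most $\max(y_i,0)\le y_iz_{i,k}+1$.

We have $w(i)=1$ at the start of the round, so Lemma 4.2 applies. Hence $\Psi$ grows by at most $y_iz_i+2/J$. When the adversary stops,
$$\Psi\le\sum_{i\in R\cap P}y_iz_i+\frac{2|P|}J.\tag{4}$$

*The potential is nearly as large as the payoff of $g$.* Let $T=\{i\in P:g(x_i)=1\}$. By Lemma 3.2 and both conditions of Definition 3.4,
$$K\,r_D(T)\ \le\ K\,r_{D+\Delta}(P)-K\,r_D(P\setminus T)\ \le\ (1+1/J)|P|-|P\setminus T|\ =\ |T|+|P|/J .$$
Every $k$ in our range satisfies $k\le K+J\le(1+1/J)K$, since $K\ge J^2$. Therefore
$$k\,r_D(T)\le(1+1/J)\big(|T|+|P|/J\big)\le|T|+3|P|/J .$$
When the adversary stops, the total weight of $T$ is $|T|+\sum_{i\in R\cap P}y_i\,g(x_i)$. Using $T$ in each of the maxima gives
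$$\Psi\ge\sum_{i\in R\cap P}y_i\,g(x_i)-\frac{3|P|}J.\tag{5}$$

By (4) and (5), the regret on $P$ is at most $5|P|/J$. Summing over the balanced sets completes the proof. ∎

## 5 Polynomial-Time Measure and Dimension

In this section the list is all of $\{0,1\}^n$, and we turn the player into a gambler. The resulting martingale does not depend on the depth or size of the circuits with which it competes.

For $a\in[0,1]$, let $\mathrm{loss}(a,1)=\log\frac1a$ and $\mathrm{loss}(a,0)=\log\frac1{1-a}$. These values may be infinite. A gambler who stakes the fraction $a$ of her capital on 1, and the rest on 0, multiplies it by $2^{1-\mathrm{loss}(a,b)}$ when the outcome is $b$.

**Lemma 5.1** *Let $L=\lceil\log n\rceil$ and $\Delta_n=\lfloor\sqrt n/L^3\rfloor$. There is a deterministic algorithm that does the following for all large $n$, in time $2^{O(n)}$. It reads the values of any $f:\{0,1\}^n\to\{0,1\}$ in lexicographic order, and outputs a rational $\varphi(x)\in(0,1)$ before reading $f(x)$.*

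*Let $\pi:\{0,1\}^n\to[0,1]$ be within $1/L^2$, at every point, of a mixture of members of $POLY(n,\Delta_n)$. Then for every initial segment $R$ of $\{0,1\}^n$,*
$$\sum_{x\in R}\mathrm{loss}(\varphi(x),f(x))\ \le\ \sum_{x\in R}\mathrm{loss}(\pi(x),f(x))+O(2^n/L).$$

**Proof:** We use the standard reduction from convex losses to linear payoffs [Zin03]. Let
$$\phi(z)=\frac1L+\Big(1-\frac2L\Big)z,\qquad \ell_b(z)=(\ln2)\,\mathrm{loss}(\phi(z),b).$$
Each $\ell_b$ is convex on $[0,1]$. Its derivative has absolute value at most $L$ and is rational at rational points. Since $\phi(z)\ge(1-2/L)z$ and $1-\phi(z)\ge(1-2/L)(1-z)$, we have
$$\ell_b(z)\le(\ln2)\,\mathrm{loss}(z,b)+O(1/L).\tag{6}$$

Run the player of Theorem 4.1 with $\Delta=\Delta_n$ and $\varepsilon=1/L^2$. This is allowed for large $n$, because $\kappa\ge L^2$. When the player answers $z_x$, output $\varphi(x)=\phi(z_x)$. After reading $b=f(x)$, return the payoff $y_x=-\ell_b'(z_x)/L$. This is a rational in $[-1,1]$ with $O(\log n)$ bits.

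Let $g$ be the mixture close to $\pi$. By convexity,
$$\ell_b(z_x)-\ell_b(g(x))\le L\,y_x\,(g(x)-z_x).$$
Summed over $R$, the right side is at most $L(2^n/L^2+2^{n-cL^2})=O(2^n/L)$. Replacing $g(x)$ by $\pi(x)$ changes $\ell_b$ by at most $1/L$. Now apply (6). ∎

**Definition 5.2** An *$AC^0[q]$ forecaster* is a function $\pi:\{0,1\}^*\to[0,1]$ with the following property. For some constant $d$ and polynomial $s$, its restriction to each length $n$ is a mixture of circuits of depth at most $d$ and size at most $s(n)$. Let $\mathrm{Loss}_N(\pi,A)$ be the sum of $\mathrm{loss}(\pi(x),A(x))$ over the first $N$ strings $x$.

A forecaster need not be computable, and there is no bound on the number of circuits in its mixtures.

**Theorem 5.3** *There is a p-martingale $m$ such that, for every $AC^0[q]$ forecaster $\pi$ and every language $A$,*
$$\log m(A{\upharpoonright}N)\ \ge\ N-\mathrm{Loss}_N(\pi,A)-o(N).$$

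**Proof:** Start with capital 1. At the finitely many lengths where Lemma 5.1 does not apply, split the capital evenly. At all other lengths, stake the fraction $\varphi(x)$ on $x\in A$.

The $N$th string has length $n=\lfloor\log N\rfloor$, so the bets take time polynomial in $N$. The capital is a product of $N$ short rationals. Hence $m$ is a p-martingale.

Apply Fact 2.5 with $\delta=1/L^2$ to each circuit in the mixture for $\pi$ at length $n$. The resulting degree is polylogarithmic, so it is at most $\Delta_n$ for large $n$. Thus Lemma 5.1 applies to $\pi$ at all large lengths. The excess losses through length $n$ total
$$O(1)+\sum_{2\le t\le n}O(2^t/\log t)=o(N).\qquad∎$$

**Definition 5.4** $NEAR_\rho$ is the class of languages $A$ such that $\limsup_N\mathrm{dist}_N(A,B)\le\rho$ for some $B\in AC^0[q]$. The class $NEAR^{io}_\rho$ is defined with $\liminf$.

**Theorem 5.5** *For $0\le\rho\le1/2$,*
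$$\dim_p(NEAR_\rho)=\mathrm{Dim}_p(NEAR_\rho)=\dim_p(NEAR^{io}_\rho)=H(\rho).$$

**Proof:** For the upper bounds, let $B$ witness the membership of $A$. Take $\rho'>0$ with $\rho\le\rho'\le1/2$, and use the forecaster $\pi=(1-\rho')B+\rho'(1-B)$. If $e=\mathrm{dist}_N(A,B)$, then
$$\frac1N\,\mathrm{Loss}_N(\pi,A)=e\log\frac1{\rho'}+(1-e)\log\frac1{1-\rho'} .$$
This is nondecreasing in $e$, and it equals $H(\rho')$ at $e=\rho'$. By Theorem 5.3,
$$\log m(A{\upharpoonright}N)\ge(1-H(\rho')-o(1))N .$$
This holds for all large $N$ if $A\in NEAR_\rho$, and along an infinite sequence of $N$ if $A\in NEAR^{io}_\rho$. Let $\rho'$ tend to $\rho$.

The lower bound is classical (see [Lut03]), and we recall the argument. It suffices to treat $\dim_p(NEAR_\rho)$ with $\rho>0$. Choose the bits of $A$ independently, each equal to 1 with probability $\rho$. Let $\nu(\sigma)$ be the probability that $A$ begins with $\sigma$.

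For any martingale $m'$, the quantity $2^{-N}m'(A{\upharpoonright}N)/\nu(A{\upharpoonright}N)$ is a nonnegative martingale in the probabilistic sense. So it is almost surely bounded. By the law of large numbers, almost surely $A\in NEAR_\rho$, with $B=\emptyset$, and $\nu(A{\upharpoonright}N)=2^{-(H(\rho)+o(1))N}$. For such $A$ we get $m'(A{\upharpoonright}N)\le2^{(1-H(\rho)+o(1))N}$. ∎

**Corollary 5.6** *Say that $A$ is* correlated with $AC^0[q]$ *if $\mathrm{dist}_N(A,B)$ fails to converge to $1/2$ for some $B\in AC^0[q]$. The languages correlated with $AC^0[q]$ have p-measure zero.*

**Proof:** Complementing $B$ if necessary, we have $A\in NEAR^{io}_\rho$ for some $\rho<1/2$. The proof of Theorem 5.5 shows that the martingale of Theorem 5.3 wins on $A$. That martingale does not depend on $\rho$. ∎

There is also a finite version. For $q=2$ it says that corrupted Reed–Muller codewords can be compressed at the optimal rate without being decoded.

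**Corollary 5.7** *There is a lossless code for strings of length $2^n$, with deterministic polynomial-time encoding and decoding, that has the following property. If $0\le\rho\le1/2$ and $f$ is within relative distance $\rho$ of a member of $POLY(n,\Delta_n)$, then $f$ is encoded in at most $(H(\rho)+O(1/\log n))\,2^n$ bits.*

**Proof:** Use arithmetic coding with the probabilities $\varphi(x)$ of Lemma 5.1, which the decoder can recompute. The code length is the total loss plus $O(1)$. If $g$ is the nearby function, compare with $\pi=(1-\rho)g+\rho(1-g)$, whose total loss is at most $H(\rho)2^n$. ∎

## 6 PAC Learning

In this section the list is a random sample. It may be sparse and unevenly distributed, so we need the full strength of Theorem 4.1. To bring the running time below $2^n$, we play separate games on small subcubes.

**Theorem 6.1** *There are constants $c',C'>0$ such that the following holds. Let $n\ge2$, $\Delta\ge1$ and $\varepsilon\in(0,1]$, and suppose that $\kappa=\varepsilon^2n/\Delta^2\ge C'\log n$. Then $POLY(n,\Delta)$ is agnostically learnable with accuracy $\varepsilon$ in time $2^{n-c'\kappa}$.*

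**Proof:** Decreasing $\varepsilon$ by a factor of at most 2, we may assume that $1/\varepsilon$ is an integer.

Choose a constant $a\ge1$ such that the player of Theorem 4.1 runs in time $2^{a\ell}$ on lists of at most $2^\ell$ points of $\{0,1\}^\ell$ with payoffs $\pm1$. Let
$$\ell=\Big\lceil\frac n{4a}\Big\rceil,\qquad\varepsilon_0=\frac\varepsilon6,\qquad\kappa_0=\frac{\varepsilon_0^2\,\ell}{\Delta^2},\qquad M=\Big\lceil\frac{2^{n-c\kappa_0}}{\varepsilon_0}\Big\rceil .$$
Then $\kappa_0\ge\kappa/(144a)$. If $C'$ is large, then Theorem 4.1 applies with parameters $\ell,\Delta,\varepsilon_0$. We also have $2^{-c\kappa_0}\le1/n\le\varepsilon_0$ and $2^{a\ell}\le2^{n/2}$.

*A faster player.* Given labeled examples $(x_1,b_1),\dots,(x_M,b_M)$, group the indices by the first $n-\ell$ bits of $x_i$. Cut each group, in order, into chunks of $2^\ell$ indices, the last of which may be shorter. There are at most $2^{n-\ell}+M/2^\ell$ chunks.

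Play one game on each chunk, using the last $\ell$ bits of its points. Name the indices in increasing order, with payoffs $y_i=2b_i-1$.

Fixing variables does not increase degree. So by Example 2.8, every $g\in POLY(n,\Delta)$ satisfies
$$\sum_{t=1}^M|z_t-b_t|-\sum_{t=1}^M|g(x_t)-b_t|\ \le\ \varepsilon_0M+\Big(2^{n-\ell}+\frac M{2^\ell}\Big)2^{\ell-c\kappa_0}\ \le\ 3\varepsilon_0M.\tag{7}$$
The answer $z_t$ depends only on $x_1,\dots,x_M$ and $b_1,\dots,b_{t-1}$. To compute one such answer, we scan the list for the chunk of $t$ and play that chunk alone. This takes time $\mathrm{poly}(n)\,M+2^{n/2}$.

*A random hypothesis.* Let $J=\lceil5/\varepsilon_0\rceil$. Draw $M$ examples from $\mathcal D$. Choose $t\in\{1,\dots,M\}$ and $\theta\in\{0,1/J,\dots,(J-1)/J\}$ uniformly. The program $h$ stores these data. On input $x$ it substitutes $x$ for $x_t$, computes $z_t$, and outputs 1 exactly when $z_t>\theta$.

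Since $z_t$ is a multiple of $1/J$, the output is 1 with probability $z_t$ over the choice of $\theta$. For each fixed $t$, a fresh test example has the same distribution as $(x_t,b_t)$, and both are independent of the other examples. Taking expectations in (7), with $g$ of least error, gives
$$\mathbb E[\mathrm{err}(h)]=\frac1M\sum_{t=1}^M\mathbb E\,|z_t-b_t|\le\mathrm{opt}+3\varepsilon_0 .$$

*Raising the confidence.* By Markov's inequality, $\mathrm{err}(h)\le\mathrm{opt}+4\varepsilon_0$ with probability at least $\varepsilon_0/2$. Construct $O(n/\varepsilon_0)$ independent hypotheses. Estimate the error of each to within $\varepsilon_0$ on $O(n/\varepsilon_0^2)$ fresh examples, and output the one with the least estimate. By Hoeffding's inequality, with probability at least $1-2^{-n}$ its error is at most $\mathrm{opt}+6\varepsilon_0=\mathrm{opt}+\varepsilon$.

The total time is $\mathrm{poly}(n)\,(M+2^{n/2})$. Since $C'\log n\le\kappa\le n$, this is at most $2^{n-c'\kappa}$ for a small enough $c'$ and a large enough $C'$. ∎

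**Corollary 6.2** *Fix the depth $d$. Let $s\ge2$ and $\varepsilon\in(0,1]$, and suppose that*
$$\kappa=\frac{\varepsilon^2\,n}{(\log s)^{2(d-1)}\log^2(2/\varepsilon)}$$
*is at least a sufficiently large constant times $\log n$. Then circuits of depth $d$ and size $s$ with AND, OR, NOT and $\mathrm{MOD}_q$ gates are agnostically learnable with accuracy $\varepsilon$ in time $2^{n-\Omega(\kappa)}$. For polynomial size and constant $\varepsilon$, the time is $2^{n-\Omega(n/(\log n)^{2(d-1)})}$.*

**Proof:** Let $\Gamma$ be a circuit of least error. Let $\pi$ be the mixture given by Fact 2.5 with $\delta=\varepsilon/2$. The average error of the functions in the mixture is
$$\mathbb E\,|\pi(x)-b|\le\mathrm{err}(\Gamma)+\varepsilon/2 .$$
So one of them has error at most this. Apply Theorem 6.1 with accuracy $\varepsilon/2$. ∎

## 7 Conclusions and Open Problems

Adding anomalies to $AC^0[q]$ raises its polynomial-time dimension by exactly their entropy, and the class becomes large only when their density reaches one half. The gambler who achieves this never identifies a circuit or a polynomial. She searches a larger hypothesis space, whose submodular structure makes the search feasible. The same search gives an agnostic learner for every distribution.

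Three questions remain.

1. Theorem 4.1 requires the points in advance. Can the same regret be achieved efficiently when an adversary produces them one at a time?

2. Our accuracy is limited to about $\Delta\sqrt{(\log n)/n}$. In view of the recent exponential correlation bounds for polynomials [CHL+26], can a p-martingale exploit correlations far below $1/\sqrt n$?

3. The learner of Section 6 saves a factor $2^{n/\mathrm{polylog}\,n}$, but it still takes exponential time. Is time $2^{(1-\gamma)n}$ possible for some constant $\gamma>0$?
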